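# The Shapley Value of a Fact from a Single Query Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures how much a database fact contributes to a query answer. Deutch, Frost, Kimelfeld and Monet proved that, for every Boolean query, computing it reduces in polynomial time to evaluating the same query over tuple-independent probabilistic databases. Their proof, like the later ones that we know, computes many probabilities and combines them by interpolation. We give a proof that computes one probability and does not interpolate. For a suitable assignment of probabilities, written in binary as usual, the Shapley value is a weighted sum of the digits of the query probability, once a known denominator is cleared. The only tool is the uniqueness of positional notation. The same formula gives a short proof of their second theoretical result, that Shapley values can be computed in polynomial time from a deterministic and decomposable circuit for the lineage.

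## 1 Introduction

Suppose that a flight database reports a route from the USA to France, and we ask how much each flight is responsible for this answer. Livshits et al. [12] proposed to treat the facts as players in a cooperative game and to score each by its *Shapley value* [15]. This value is a sum over exponentially many subsets of the database, so its definition does not yield an efficient algorithm.

Deutch, Frost, Kimelfeld and Monet [7] showed that it can be computed efficiently whenever query probabilities can. Their main theorem [7, Proposition 3.1] gives, for every Boolean query, a polynomial-time Turing reduction from Shapley computation to *probabilistic query evaluation* (PQE). The proof first reduces to counting the satisfying subsets of each size, once with the fact of interest and once without it. For $n$ players, it then obtains these counts from $2n$ probabilities by solving two Vandermonde systems.

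We show that one probability already displays all the counts. Take a large integer $B$. Give odds $B:1$ to the fact of interest and odds $B^2:1$ to every other player. Up to a common denominator, each possible world now has a power of $B$ as its probability. The parity of the exponent tells whether the fact is present, and the rest of the exponent tells how many other players are. These two pieces of information determine the coefficient of the world in the Shapley value. If $B$ is large enough to prevent carries, it remains only to read the digits.

The paper makes two contributions.

- We prove the theorem of Deutch et al. for every Boolean query, with no linear algebra, interpolation or integration (Proposition 3.1). The reduction calls the oracle once, on the input database, with probabilities of $O(n)$ bits.
- We deduce their polynomial-time bound for deterministic and decomposable circuits [7, Proposition 4.4] from one ordinary probability computation on the circuit (Proposition 4.2). Their separate dynamic program over gates and subset sizes is no longer needed.

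**Related work.** The earlier arguments that we know follow one of two routes. The first is that of [7], which adapts a proof by Van den Broeck et al. [17] for the SHAP-score. Variants appear in the work of Kara, Olteanu and Suciu [10], Bienvenu, Figueira and Lafourcade [3], and Karmakar et al. [11]. Barceló, Cominetti and Morgado [2] give a particularly compact version, with $2n$ expectations and one Vandermonde system. They also show that two expectations suffice for *Bernoulli* indices, a class that contains the Banzhaf value but not the Shapley value.

The second route starts from Owen's formula [14], which writes the Shapley value as the integral of a univariate polynomial. The integral is then evaluated by interpolation, as in [9], or by Gaussian quadrature, as in [13]. Section 3 compares both routes with our proof.

Our ingredients are not new. Parametrizing probabilities by odds comes from [7, 17]. Reading bounded integer coefficients off one large number is the classical *Kronecker substitution* [8], a device that Valiant [16] used in counting reductions. Our contribution is to apply it here, with odds chosen so that one number holds both the positive and the negative part of the Shapley value. We have not found this one-call reduction in the literature.

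**Paper organization.** Section 2 fixes the definitions. Section 3 proves the reduction, Section 4 treats circuits, and Section 5 concludes.

## 2 Facts and their Shapley values

**Databases and queries.** A *database* $D$ is a finite set of facts. A *Boolean query* $q$ assigns a value $q(D)\in\{0,1\}$ to every database. We assume nothing else about $q$; in particular, it need not be monotone. A query with free variables is handled one answer at a time, by substituting the answer for the variables.

**Shapley values.** The database is split into *exogenous* facts $D_{\mathrm x}$, which are always present, and *endogenous* facts $D_{\mathrm n}$, which are the players. Let $n=|D_{\mathrm n}|$ and $f\in D_{\mathrm n}$. Throughout, $E$ ranges over the subsets of $D_{\mathrm n}\setminus\{f\}$. With $w_k = k!\,(n-1-k)!/n!$, the Shapley value of $f$ is

$$
\mathsf{Shapley}(q,D_{\mathrm n},D_{\mathrm x},f)=\sum_{E} w_{|E|}\,\bigl(q(D_{\mathrm x}\cup E\cup\{f\})-q(D_{\mathrm x}\cup E)\bigr). \tag{1}
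$$

**Example 2.1.** We use a fragment of the running example of [7]. The exogenous facts give the country of each airport, and the endogenous facts are four flights:

| $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|
| JFK → CDG | EWR → LHR | LHR → CDG | LHR → ORY |

The query asks whether France can be reached from the USA in at most two flights. It holds exactly when $e_1\lor(e_2\land(e_3\lor e_4))$ does. Adding $f=e_2$ changes the answer only when $E$ is $\{e_3\}$, $\{e_4\}$ or $\{e_3,e_4\}$. Since $w_1=w_2=1/12$, the Shapley value of $e_2$ is $1/4$.

## 3 Reduction to one probabilistic database

As in [7], the query is fixed and the database is the input.

> **PROBLEM:** $\mathsf{Shapley}(q)$
>
> **INPUT:** Disjoint sets of facts $D_{\mathrm x}$ and $D_{\mathrm n}$, and $f\in D_{\mathrm n}$.
>
> **OUTPUT:** The rational number (1).

**Query probabilities.** A *tuple-independent database* $(D,\pi)$ gives each fact $e\in D$ a rational probability $\pi(e)\in[0,1]$. A random *world* keeps each fact $e$ independently with probability $\pi(e)$. We write $\Pr(q,(D,\pi))$ for the probability that this world satisfies $q$. Rationals are represented in the standard way, as reduced fractions of binary integers.

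> **PROBLEM:** $\mathrm{PQE}(q)$
>
> **INPUT:** A pair $(D,\pi)$ as above.
>
> **OUTPUT:** The rational number $\Pr(q,(D,\pi))$.

The first sentence of the following statement is the theorem of Deutch et al. The second is a by-product of our proof.

**Proposition 3.1.** *Let $q$ be any Boolean query. There is a polynomial-time Turing reduction from $\mathsf{Shapley}(q)$ to $\mathrm{PQE}(q)$. It makes a single oracle call, on the input database, with probabilities of $O(n)$ bits each.*

Dalvi and Suciu [4] proved that, for a union of conjunctive queries $q$, the problem $\mathrm{PQE}(q)$ is either solvable in polynomial time or #P-hard. Queries of the first kind are called *safe*. We therefore recover the consequence drawn in [7].

**Corollary 3.2.** *Every safe union of conjunctive queries $q$ has a polynomial-time algorithm for $\mathsf{Shapley}(q)$.*

*Proof of Proposition 3.1.* Let $B=2^n$ and $M=(1+B)(1+B^2)^{n-1}$. Give probability $1$ to the exogenous facts, and set

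$$
\pi(f)=\frac{B}{1+B},\qquad \pi(e)=\frac{B^2}{1+B^2}\quad\text{for } e\in D_{\mathrm n}\setminus\{f\}. \tag{2}
$$

The possible worlds are the sets $D_{\mathrm x}\cup E$ and $D_{\mathrm x}\cup E\cup\{f\}$. By independence, their probabilities are $B^{2|E|}/M$ and $B^{2|E|+1}/M$. Hence

$$
M\cdot\Pr(q,(D,\pi))=\sum_{E}\Bigl(q(D_{\mathrm x}\cup E)\,B^{2|E|}+q(D_{\mathrm x}\cup E\cup\{f\})\,B^{2|E|+1}\Bigr).
$$

Each of the $2^{n-1}<B$ sets $E$ adds at most $1$ to any position in base $B$, so no carry occurs. The base-$B$ digits $d_0,\dots,d_{2n-1}$ of this integer are therefore

$$
d_{2k}=\sum_{|E|=k}q(D_{\mathrm x}\cup E),\qquad d_{2k+1}=\sum_{|E|=k}q(D_{\mathrm x}\cup E\cup\{f\}),
$$

and definition (1) reads

$$
\mathsf{Shapley}(q,D_{\mathrm n},D_{\mathrm x},f)=\sum_{k=0}^{n-1}w_k\,(d_{2k+1}-d_{2k}). \tag{3}
$$

The reduction multiplies the oracle's answer by $M$, cuts the result into $n$-bit blocks, and returns (3). All the numbers involved have $O(n^2)$ bits, so it runs in polynomial time. ∎

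**Example 3.3.** The proof of (3) works for every integer base $B>2^{n-1}$, so in Example 2.1 we may take $B=10$. Flight $e_2$ gets probability $10/11$, the other flights get $100/101$, and $M=11\cdot101^3=11333311$. The query has probability

$$
\frac{11323100}{11333311}.
$$

From right to left, the pairs of digits of the numerator are $00$, $31$, $32$ and $11$. The differences within these pairs are $0,2,1,0$. Formula (3) gives $2w_1+w_2=1/4$, as before.

**Comparison with earlier proofs.** The table lists what each route needs, beyond expanding a probability as a sum over worlds, to yield an exact reduction.

| Route | Oracle calls | Treatment of the answers | Facts relied on |
|---|---|---|---|
| Counting by size [2, 7, 17] | $2n$ | Solve linear systems, then take a weighted sum | Vandermonde matrices are invertible; exact solving has polynomial bit complexity |
| Owen's formula [9, 14] | $2n$ | Interpolate a polynomial, then integrate it | The Beta integral; exact interpolation in polynomial time |
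| Proposition 3.1 | $1$ | Take a weighted sum of digits | Base-$B$ expansions are unique |

Gaussian quadrature roughly halves the number of evaluations on the second route. Its nodes are irrational in general, however, so they cannot be passed directly to a PQE oracle.

The price of our proof is that its probabilities have $O(n)$ bits, where interpolation needs only $O(\log n)$. This makes no difference to the theorem, but it would matter for an oracle restricted to probabilities written in unary.

**Remark 3.4.** The earlier routes cannot reach a constant number of calls through a better choice of evaluation points. Both return a fixed linear combination of the oracle's answers, and this requires at least $n/2$ calls. We include the standard rank argument for comparison only; nothing else depends on it.

Fix $D_{\mathrm x}$, $D_{\mathrm n}$ and $f$. Suppose that (1) equals $\sum_{j=1}^r\lambda_j\Pr(q,(D,\pi_j))$ for every $q$, where the reals $\lambda_j$ and the assignments $\pi_j$ do not depend on $q$. A query that holds in just one world gives

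$$
w_{|E|}=\sum_{j=1}^r\lambda_j\,{\Pr}_{\pi_j}(D_{\mathrm x}\cup E\cup\{f\}),
$$

where $\Pr_{\pi_j}$ denotes the probability of a world. Choose two disjoint lists of $a=\lfloor(n-1)/2\rfloor$ facts in $D_{\mathrm n}\setminus\{f\}$. Let $E$ consist of the first $s$ facts of one list and the first $t$ of the other. Each summand is a function of $s$ times a function of $t$, so the matrix $(w_{s+t})_{0\le s,t\le a}$ has rank at most $r$. But $w_k=\int_0^1p^k(1-p)^{n-1-k}\,dp$, so every real vector $u\neq0$ satisfies

$$
\sum_{s,t}u_su_t\,w_{s+t}=\int_0^1\Bigl(\sum_s u_s\bigl(\tfrac{p}{1-p}\bigr)^s\Bigr)^2(1-p)^{n-1}\,dp>0.
$$

The matrix thus has full rank, and $r\ge a+1\ge n/2$.

## 4 Computation on compiled lineages

Deutch et al. also compute Shapley values from circuits produced by knowledge compilation [6]. Following Arenas et al. [1], they pad the circuit, condition it on both values of $f$, and normalize its fan-in. They then count the satisfying assignments of each size at each gate, using convolutions and binomial corrections. Formula (3) replaces these steps by the usual bottom-up evaluation of a probability (see [5, 6]) on the unmodified circuit.

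**Lineages and circuits.** The *endogenous lineage* is the Boolean function that maps $S\subseteq D_{\mathrm n}$ to $q(D_{\mathrm x}\cup S)$. We represent it by a circuit $C$ with variable, $\lnot$, $\land$ and $\lor$ gates. The last two kinds may have any number of distinct inputs; with no inputs, they stand for true and false respectively. The size $|C|$ counts gates and wires.

The circuit is *deterministic* if no assignment satisfies two inputs of the same $\lor$-gate. It is *decomposable* if no variable occurs below two inputs of the same $\land$-gate.

**Example 4.1.** The lineage in Example 2.1 has the deterministic and decomposable circuit

$$
e_1\lor\bigl(\lnot e_1\land e_2\land\lnot(\lnot e_3\land\lnot e_4)\bigr).
$$

Read $\lor$ as a sum, $\land$ as a product, and $\lnot$ as subtraction from $1$. This gives the probability used in Example 3.3:

$$
\frac{100}{101}+\frac1{101}\cdot\frac{10}{11}\cdot\Bigl(1-\frac1{101^2}\Bigr)=\frac{11323100}{11333311}.
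$$

**Proposition 4.2.** *From a deterministic and decomposable circuit $C$ for the endogenous lineage and a fact $f\in D_{\mathrm n}$, one can compute $\mathsf{Shapley}(q,D_{\mathrm n},D_{\mathrm x},f)$ in time polynomial in $|C|$. It suffices to perform $O(|C|)$ arithmetic operations on integers of $O(n^2)$ bits.*

*Proof.* To obtain a bound in $|C|$ alone, we first discard unused facts. Suppose that an endogenous fact $e\ne f$ does not occur in $C$. For $e\notin E$ and $|E|=k$, the sets $E$ and $E\cup\{e\}$ give the same difference in (1), and their weights add up to

$$
w_k+w_{k+1}=\frac{k!\,(n-2-k)!}{(n-1)!}.
$$

This is the weight of $E$ for $n-1$ players, so deleting $e$ preserves the Shapley value of $f$. We may thus assume that $D_{\mathrm n}$ consists of $f$ and the variables of $C$. Then $n\le|C|+1$.

Now compute, from the inputs upwards, the probability that each gate is true under (2). A variable $e$ has probability $\pi(e)$, and a $\lnot$-gate turns $p$ into $1-p$. An $\lor$-gate adds the probabilities of its inputs, which are disjoint events. An $\land$-gate multiplies the probabilities of its inputs, which are independent events. The output gate yields $\Pr(q,(D,\pi))$, and (3) yields the Shapley value.

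Every value in this pass, including each partial sum and partial product, is the probability of a set of worlds. It therefore equals $x/M$ for an integer $0\le x\le M$, and we store only $x$. The three operations become $M-x$, $x+y$ and $xy/M$, all on integers of $O(n^2)$ bits. The pass uses $O(|C|)$ of them. Computing $M$, the digits, the factorials and the sum (3) takes $O(n)$ more. ∎

**Algorithm.** The whole procedure is as follows.

> **Algorithm 1: Shapley value from one pass over a circuit**
>
> 1. Let $n$ be the number of facts that occur in $C$ or equal $f$. Set $B=2^n$ and $M=(1+B)(1+B^2)^{n-1}$.
> 2. Compute the probability $P$ of $C$ under (2), bottom-up.
> 3. Let $d_0,\dots,d_{2n-1}$ be the base-$B$ digits of $MP$, least significant first.
> 4. Return $\sum_{k=0}^{n-1}w_k(d_{2k+1}-d_{2k})$.

The algorithm of [7] uses $O(|C|\,n^2)$ arithmetic operations per fact, but on shorter integers. The gain that we claim is in the description and the proof, and we make no claim about running time in practice.

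## 5 Conclusion

For every Boolean query, the Shapley value of a fact is a weighted digit sum of one suitably scaled query probability. This identity proves both the reduction of Deutch et al. to probabilistic query evaluation and their tractability result for deterministic and decomposable circuits. It relies on the query taking bounded integer values and on the probability being exact, so it does not replace interpolation or quadrature for general real-valued games. It also does not address the converse question raised in [7], whether $\mathrm{PQE}(q)$ reduces to $\mathsf{Shapley}(q)$ for every $q$; see [3, 10] for results in that direction.

## References

[1] M. Arenas, P. Barceló, L. Bertossi and M. Monet. On the complexity of SHAP-score-based explanations: tractability via knowledge compilation and non-approximability results. arXiv:2104.08015.

[2] P. Barceló, R. Cominetti and M. Morgado. When is the computation of a feature attribution method tractable? arXiv:2501.02356.

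[3] M. Bienvenu, D. Figueira and P. Lafourcade. When is Shapley value computation a matter of counting? arXiv:2312.14529.

[4] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM* 59(6), 2012.

[5] A. Darwiche. On the tractable counting of theory models and its application to truth maintenance and belief revision. *Journal of Applied Non-Classical Logics* 11(1–2), 2001.

[6] A. Darwiche and P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17, 2002.

[7] D. Deutch, N. Frost, B. Kimelfeld and M. Monet. Computing the Shapley value of facts in query answering. *SIGMOD*, 2022. arXiv:2112.08874.

[8] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, third edition. Cambridge University Press, 2013.

[9] F. Heidari and G. Rabusseau. TN-SHAP-G: graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540.

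[10] A. Kara, D. Olteanu and D. Suciu. From Shapley value to model counting and back. arXiv:2306.14211.

[11] P. Karmakar, M. Monet, P. Senellart and S. Bressan. Expected Shapley-like scores of Boolean functions: complexity and applications to probabilistic databases. arXiv:2401.06493.

[12] E. Livshits, L. Bertossi, B. Kimelfeld and M. Sebag. The Shapley value of tuples in query answering. *ICDT*, 2020. arXiv:1904.08679.

[13] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet and S. L. Chau. QuadraSHAP: ε-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

[14] G. Owen. Multilinear extensions of games. *Management Science* 18(5), 1972.

[15] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[16] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8(3), 1979.

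[17] G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. *AAAI*, 2021. arXiv:2009.08634.
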